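# Differentiability, Recurrence and an Almost Sure Lower Bound for the Jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract**

The jackknife variance estimator is known to be strongly consistent for statistical functionals that are uniformly differentiable in a suitable metric. This paper determines what remains of that result without uniformity. For any sequence of symmetric statistics of i.i.d. observations that has a limit distribution, the upper limit of the jackknife estimator is shown to be almost surely at least the variance of that distribution. No smoothness or moment condition is needed. The bound holds for all such statistics along a set $A$ of sample sizes if and only if simple random walk satisfies $S_{2n}=0$ for infinitely many $n\in A$ almost surely. For any other infinite set $A$ and any continuous population, we construct an everywhere Fréchet differentiable functional with asymptotic variance one whose jackknife estimator tends to zero almost surely along $A$. We also show that the jackknife can be strongly consistent for a finite limiting variance only if the limit distribution is normal.

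*Keywords:* Efron–Stein inequality, Fréchet differentiability, strong consistency, Hoeffding decomposition, capacity, Wiener's test.

## 1. Introduction

Let $X_1,X_2,\ldots$ be i.i.d. with distribution $F$, and let $T(F)$ be estimated by $T(F_n)$, where $F_n$ is the empirical distribution. Write $F_{ni}$ for the empirical distribution with $X_i$ omitted, and

$$s_J^2=(n-1)\sum_{i=1}^n\Big[T(F_{ni})-n^{-1}\sum_{j=1}^nT(F_{nj})\Big]^2 .$$

Jackknife inference is usually justified by the two relations

$$n^{1/2}[T(F_n)-T(F)]\to_d N(0,\sigma^2) \tag{1.1}$$

and

$$s_J^2\to\sigma^2\quad a.s. \tag{1.2}$$

Fréchet differentiability at $F$ in the sup norm gives (1.1) (Serfling, 1980, Chapter 6). Parr (1985) obtained (1.2) from *uniform* Fréchet differentiability. Shao (1988, Theorem 3.1) extended this to other metrics and to a weaker differential, and Shao (1993) developed the theory further. These results on (1.2) all keep some uniformity or continuity of the differential, and Shao (1988) regards it as natural that (1.2) should demand more of $T$ than (1.1) does. We ask how much of (1.2) survives when the extra requirement is removed.

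The closest earlier result is the inequality of Efron and Stein (1981), which for square integrable statistics says that $Es_J^2\ge(n-1)\operatorname{Var}T(F_{n-1})$. Its extensions (e.g., Steele, 1986; Bousquet and Houdré, 2019; Baslingker and Virág, 2026) also concern expectations. A lower bound on $Es_J^2$ does not bound the limit of $s_J^2$, because the expectation may come from rare samples. In fact $s_J^2$ can tend to zero in probability while (1.1) holds with $\sigma^2=1$.

We show that the rare samples must nevertheless occur infinitely often, and we identify the sets of sample sizes along which they must occur. Call a set $A$ of sample sizes *recurrent* if simple symmetric random walk almost surely satisfies $S_{2n}=0$ for infinitely many $n\in A$, and *transient* otherwise. The results are as follows.

(a) Relation (1.1) alone implies $\limsup_{n\in A}s_J^2\ge\sigma^2$ a.s. for every recurrent $A$, in particular along the full sequence.

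(b) For every infinite transient $A$ and every continuous $F$, some functional that is sup-norm Fréchet differentiable at every distribution has $\sigma^2=1$ and $s_J^2\to0$ a.s. along $A$. For example, with $p\ge1$, the bound in (a) is guaranteed along $n=\lfloor j^p\rfloor$ exactly when $p\le2$.

(c) If $\limsup s_J^2\le\sigma^2$ a.s. and (1.1) holds, then $T(F_n)$ is asymptotically linear, with summands that may depend on $n$, outside a transient set of sample sizes. A symmetric statistic whose limit law is nonnormal, with finite variance, never has a strongly consistent jackknife.

Section 2 contains (a) and (c), for arbitrary symmetric statistics and normalizations. Section 3 contains (b) and finds all possible constant limits of $s_J^2$ for Fréchet differentiable functionals at a continuous $F$. The longer proofs are in Section 4.

## 2. A lower bound for the jackknife

In this section the observations may take values in any measurable space. Statistics are real valued and measurable. Sets of sample sizes are nonrandom subsets of $\{2,3,\ldots\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

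Let $f$ and $w$ be symmetric functions of $n-1$ observations. Write $f^{(i)}$ for the value of $f$ at $X_1,\ldots,X_n$ with $X_i$ omitted, and $\bar f=n^{-1}\sum_i f^{(i)}$. Put

$$\Gamma(f,w)=\sum_{i=1}^n(f^{(i)}-\bar f)(w^{(i)}-\bar w),\qquad \Gamma(f)=\Gamma(f,f)=\frac1{2n}\sum_{i,j}(f^{(i)}-f^{(j)})^2. \tag{2.1}$$

At each sample, $\Gamma^{1/2}$ is a seminorm. For a sequence of symmetric statistics $Y_n=Y_n(X_1,\ldots,X_n)$, the jackknife variance estimator is

$$V_n=\Gamma(Y_{n-1}).$$

If $Y_n=n^{1/2}[T(F_n)-T(F)]$, then $V_n=s_J^2$.

**Definition 2.1.** Let $S_n$ be simple symmetric random walk started at $0$, and let

$$q(A)=P\{S_{2n}=0\text{ for some }n\in A\}.$$

The set $A$ is transient if $q(A\cap[N,\infty))\to0$ as $N\to\infty$, and recurrent otherwise.

By the Hewitt–Savage zero-one law, this agrees with the definition in Section 1. The next proposition is a form of the classical Wiener test (cf. Chung and Erdős, 1952; Benjamini, Pemantle and Peres, 1995). A short proof is included in Section 4. Write $A_k=A\cap[2^k,2^{k+1})$.

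**Proposition 2.1.** A set $A$ is recurrent if and only if $\sum_kq(A_k)=\infty$. In particular, $A$ is transient if $\sum_{n\in A}n^{-1/2}<\infty$ and recurrent if $\sum_{n\in A}n^{-1}=\infty$. For $p\ge1$, the set $\{\lfloor j^p\rfloor:j\ge2\}$ is recurrent if and only if $p\le2$.

Our basic result compares any bounded statistics with the random walk. It assumes no relation between the statistics used at different sample sizes.

**Theorem 2.1.** For each $n\in A$, let $f_n$ be a symmetric function of $n-1$ observations with $|f_n|\le1$. Then, for $0<\delta\le1$,

$$P\{\Gamma(f_n)>\operatorname{Var}f_n-\delta\ \text{ for some }n\in A\}\ \ge\ c\,\delta^2q(A). \tag{2.2}$$

The proof is in Section 4. Truncation now removes the boundedness. We set $\operatorname{Var}Z=\infty$ if $EZ^2=\infty$.

**Theorem 2.2.** Let $Y_n$ be symmetric statistics with $Y_n\to_dZ$. If $A$ is recurrent, then

$$\limsup_{n\in A}V_n\ \ge\ \operatorname{Var}Z\quad a.s. \tag{2.3}$$

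**Proof.** Let $\tau_M(y)=\max(-M,\min(y,M))$ and let $Z'$ be an independent copy of $Z$. As $M\to\infty$, the variance $\operatorname{Var}\tau_M(Z)=\frac12E[\tau_M(Z)-\tau_M(Z')]^2$ increases to $\operatorname{Var}Z$, which we may assume positive.

Given $0\le v<\operatorname{Var}Z$, choose $M$ with $\operatorname{Var}\tau_M(Z)>v$. Put

$$f_n=\tau_M(Y_{n-1})/M,\qquad \delta=[\operatorname{Var}\tau_M(Z)-v]/(2M^2).$$

By (2.1), $V_n\ge M^2\Gamma(f_n)$. Also $M^2(\operatorname{Var}f_n-\delta)\ge v$ for large $n$. Applying Theorem 2.1 to $A\cap[N,\infty)$ and letting $N\to\infty$, we find that $V_n>v$ for infinitely many $n\in A$ with positive probability. This event is invariant under finite permutations of the observations, so it has probability one. □

The following theorem, proved in Section 4, describes the case of equality along the full sequence. Constants count as normal random variables.

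**Theorem 2.3.** Let $Y_n$ be symmetric statistics with $Y_n\to_dZ$ and $\sigma^2=\operatorname{Var}Z<\infty$. Assume that $\limsup_nV_n\le\sigma^2$ a.s.

(i) The distribution of $Z$ is normal.

(ii) There are a transient set $A^*$ and linear statistics $\ell_n=\sum_{i<n}\psi_n(X_i)$, with $E\psi_n(X_1)=0$ and $E\psi_n^2(X_1)<\infty$, such that as $n\to\infty$ outside $A^*$,

$$V_n\to_p\sigma^2,\qquad Y_{n-1}-EZ-\ell_n\to_p0,\qquad \Gamma(Y_{n-1}-\ell_n)\to_p0. \tag{2.4}$$

(iii) If $Y_n=n^{-1/2}\sum_{i\le n}\phi(X_i)+o_p(1)$, with $E\phi(X_1)=0$ and $E\phi^2(X_1)<\infty$, then one can take $\psi_n=(n-1)^{-1/2}\phi$.

**Remarks.** (i) Let $T$ have influence curve $\phi_F$, and put $R_{ni}=T(F_{ni})-T(F_n)-\int\phi_F\,d(F_{ni}-F_n)$, with average $\bar R$. Shao (1988) uses uniform differentiability to make these remainders negligible. Theorem 2.3(iii) is a converse. If $T(F_n)$ is asymptotically linear with influence curve $\phi_F$ and (1.2) holds, then

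$$(n-1)\sum_{i=1}^n(R_{ni}-\bar R)^2\to_p0 \tag{2.5}$$

outside a transient set. Example 3.2 shows that every infinite transient set can be exceptional.

(ii) Under second moment assumptions, the link between the jackknife and linearity is familiar from the Hoeffding decomposition (Efron and Stein, 1981; Shao and Wu, 1989). In Theorem 2.3 neither $Y_n$ nor $V_n$ need have any moments.

**Example 2.1.** Nonnormal limits. Suppose that $Y_n=a_n[T(F_n)-T(F)]\to_dZ$, where the constants $a_n$ are arbitrary and $Z$ is nonnormal with finite variance. The Cramér–von Mises statistic under a continuous null distribution is an instance, with $a_n=n$. Since $\limsup V_n$ is a.s. constant, Theorem 2.3(i) gives $\limsup V_n>\operatorname{Var}Z$ a.s.

## 3. Differentiable functionals

Let $T$ be defined on the distribution functions on $\mathbf R$, with $T(F_n)$ measurable. Recall that $T$ is $\|\ \|_\infty$-Fréchet differentiable at $F$ if there is a function $\phi_F$ with $\int\phi_F\,dF=0$ and

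$$T(G)-T(F)-\int\phi_F\,d(G-F)=o(\|G-F\|_\infty).$$

As in Shao (1988), we assume that $0<\sigma^2=\int\phi_F^2\,dF<\infty$ at the population $F$. Then (1.1) holds. On distributions with finite mean, this property implies Shao's $\rho^*$-Fréchet and $\rho^*$-weak differentiability, so the examples below also apply to those notions.

Fix a continuous $F$. Let $r_0(x),\ldots,r_4(x)$ be the five binary digits of $\min(\lfloor32F(x)\rfloor,31)$, coded as $\pm1$. Under $F$ they are independent symmetric signs. Put

$$U(G)=\int r_0\,dG,\qquad W(G)=\Big(\int r_1\,dG,\ldots,\int r_4\,dG\Big).$$

Each $r_j$ is a step function with at most 31 jumps. Hence $U$ and $W$ are linear, Lipschitz in the sup norm, and zero at $F$.

**Theorem 3.1.** Let $F$ be continuous and let $A$ be an infinite transient set. There is an everywhere differentiable function $g$ on $\mathbf R^5$ such that $T_0(G)=g(U(G),W(G))$ has the following properties.

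(i) $T_0$ is $\|\ \|_\infty$-Fréchet differentiable at every distribution. At $F$ it has value $0$ and influence curve $r_0$, so $\sigma^2=1$.

(ii) $s_J^2\to0$ a.s. along $A$.

(iii) $s_J^2\to_p0$ along the full sequence.

The proof is in Section 4. The function $g$ rounds $U$ to a grid whose mesh is slightly smaller in order than $|W|$. It is elementary that rounding can make the jackknife vanish. The work lies in showing that, for every transient $A$, the sample eventually avoids all the steps along $A$.

Theorems 2.2 and 3.1 together give the characterization.

**Corollary 3.1.** Let $F$ be continuous. For an infinite set $A$, the following are equivalent.

(a) $A$ is recurrent.

(b) Inequality (2.3) holds for every sequence of symmetric statistics that converges in distribution.

(c) $\limsup_{n\in A}s_J^2>0$ a.s. for every functional that is everywhere $\|\ \|_\infty$-Fréchet differentiable and has $\sigma^2=1$ at $F$.

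We next show that no upper bound on $s_J^2$ survives without uniformity.

**Example 3.1.** Overestimation. Let $1\le v\le\infty$ and $t_m=\min\{(v-1)^{1/2},m^{1/8}\}$. If $G$ is uniform on $m$ distinct points $x_1,\ldots,x_m$ and $\|G-F\|_\infty\ge m^{-3/4}$, define

$$T(G)=U(G)+m^{-1}t_m\prod_{i=1}^mr_1(x_i).$$

Otherwise put $T(G)=U(G)$. Then $|T(G)-U(G)|\le\|G-F\|_\infty^{7/6}$, so $T$ is Fréchet differentiable at $F$ with $\sigma^2=1$.

If $\|F_n-F\|_\infty\le3n^{-3/4}$, then the five independent walks $\sum_{i\le n}r_j(X_i)$ all have modulus at most $Cn^{1/4}$. This has probability at most $Cn^{-5/4}$. Since $\|F_{ni}-F_n\|_\infty\le1/n$, the Borel–Cantelli lemma shows that a.s., for large $n$, the first formula applies to every $F_{ni}$. In that case $s_J^2$ is the sample variance of the numbers $r_0(X_i)\pm t_{n-1}r_1(X_i)$, with the same sign for all $i$. Therefore $s_J^2=(1+t_{n-1}^2)(1+o(1))\to v$ a.s.

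**Corollary 3.2.** Let $F$ be continuous, and consider the functionals that are $\|\ \|_\infty$-Fréchet differentiable at $F$ with $\sigma^2=1$. The constants that occur as almost sure limits of $s_J^2$ are exactly those in $[1,\infty]$. The constants that occur as limits in probability are exactly those in $[0,\infty]$.

**Proof.** The first assertion follows from Theorem 2.2 and Example 3.1. For $0\le v<1$, take $T=(1-v^{1/2})T_0+v^{1/2}U$. The jackknife estimator for $U$ tends to $1$ a.s., and $s_J$ is a seminorm in $T$. Hence Theorem 3.1(iii) gives $s_J^2\to_pv$. □

**Example 3.2.** Limits of Theorem 2.3. Let $A$ and $T_0$ be as in Theorem 3.1. Put $T(G)=2T_0(G)-U(G)$ if $G$ is uniform on $n-1$ distinct points for some $n\in A$, and $T(G)=U(G)$ otherwise. Then $T$ is Fréchet differentiable at $F$ with influence curve $r_0$, and $s_J^2\to1$ a.s. along the full sequence. Along $A$, however, the left side of (2.5) is the jackknife estimator for $2T_0-2U$, which tends to $4$ a.s. So the exceptional set cannot be removed.

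Nor does Theorem 2.3(i) hold under consistency in probability. Let $Z_0$ be standard normal, $v=\operatorname{Var}|Z_0|$, and $T=|T_0|+v^{1/2}(U-T_0)$. Then $n^{1/2}T(F_n)\to_d|Z_0|$, while (2.1) and Theorem 3.1(iii) give $s_J^2\to_pv$.

## 4. Proofs

Let $p_n=P\{S_{2n}=0\}$, so that $c(n+1)^{-1/2}\le p_n\le C(n+1)^{-1/2}$. For a nonzero measure $\mu$ on a finite set $A$, write $|\mu|$ for its mass and

$$I(\mu)=\sum_{m\le n}\mu_m\mu_n\,p_{n-m}/p_n .$$

The first lemma is the Martin capacity argument of Benjamini, Pemantle and Peres (1995), with variables that are allowed to change sign.

**Lemma 4.1.** Let $A$ be finite and nonempty.

(i) $q(A)\ge|\mu|^2/[2I(\mu)]$ for every nonzero measure $\mu$ on $A$.

(ii) Some measure $\mu$ on $A$ satisfies $|\mu|=I(\mu)=q(A)$.

(iii) Suppose that $\xi_n$ vanishes outside an event $B_n$, $E\xi_n=1$, and $E\xi_m\xi_n\le Kp_{n-m}/p_n$ for all $m\le n$ in $A$. Then $P(\bigcup_{n\in A}B_n)\ge q(A)/(2K)$.

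**Proof.** Under the assumptions of (iii), the Cauchy–Schwarz inequality applied to $\sum\mu_n\xi_n$ gives

$$P\Big(\bigcup_{n\in A}B_n\Big)\ge\frac{|\mu|^2}{2KI(\mu)}.$$

Taking $\xi_n=1\{S_{2n}=0\}/p_n$ and $K=1$ proves (i). For (ii), let $\mu_n$ be the probability that $n$ is the first element of $A$ with $S_{2n}=0$. The Markov property gives $\sum_{m\le n}\mu_mp_{n-m}=p_n$ for $n\in A$, so $I(\mu)=|\mu|=q(A)$. Using this measure in the display proves (iii). □

**Proof of Proposition 2.1.** If $\sum_k q(A_k)<\infty$, transience follows from the union bound. This covers the case $\sum_{n\in A}n^{-1/2}<\infty$.

Suppose that $\sum_k q(A_k)=\infty$. Given $k_0$, choose finitely many $k\ge k_0$, all of the same parity, whose values $q(A_k)$ have sum $s\ge1$. Let $\mu$ be the sum of the corresponding measures from Lemma 4.1(ii). If $m<n$ lie in different chosen blocks, then $n\ge2m$ and $p_{n-m}/p_n\le C$. Thus $I(\mu)\le s+Cs^2$, and $q(A\cap[2^{k_0},\infty))\ge c$. Hence $A$ is recurrent.

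Let $N=2^k$. Counting measure on $\nu$ points of $[N,2N)$ has $I(\mu)\le C\nu N$. It follows that $q(A_k)\ge c\sum_{n\in A_k}n^{-1}$. If the points are at least $N^{1/2}$ apart, then

$$I(\mu)\le C\nu N^{1/2}\Big[1+\sum_{1\le l\le N^{1/2}}(lN^{1/2})^{-1/2}\Big]\le C\nu N^{1/2}.$$

For $1\le p\le2$ and large $k$, the set $\{\lfloor j^p\rfloor\}$ contains $\nu\ge cN^{1/2}$ such points, so $q(A_k)\ge c$. For $p>2$, the series $\sum_j j^{-p/2}$ converges. □

To prove Theorem 2.1 we assign a capacity to symmetric events. Lemma 4.2 shows that events of large capacity are hit with probability comparable to that of the zeros of the random walk, or larger. Lemma 4.3 shows that an event of small capacity can be removed from the Efron–Stein inequality. The use of duality and truncation follows the usual treatment of function space capacities (Adams and Hedberg, 1996).

Let $\mathcal H_n$ be the space of square integrable symmetric functions of $X_1,\ldots,X_n$, with $L^2$ norm $\|\cdot\|$. We use the Hoeffding decomposition (see Efron and Stein, 1981). Each $g\in\mathcal H_n$ is a sum $\sum_{k=0}^n\pi_kg$, where

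$$\pi_kg=\sum_{i_1<\cdots<i_k}h_k(X_{i_1},\ldots,X_{i_k}).$$

Here $h_0=Eg$, and for $k\ge1$ the kernel $h_k$ is symmetric and integrates to zero in each argument. Terms with different index sets are orthogonal. If $E_i$ denotes integration over $X_i$, the operator $Lg=\sum_i(g-E_ig)$ satisfies $L\pi_k=k\pi_k$.

Put $\Pi_0=\pi_0$ and $\Pi_j=\sum_{2^{j-1}\le k<2^j}\pi_k$ for $j\ge1$. For $g\in\mathcal H_n$ and a symmetric event $B$ determined by $X_1,\ldots,X_n$, define

$$\|g\|_*=\sum_{j\ge0}2^{j/4}\|\Pi_jg\|,\qquad \kappa(B)=\inf\{\|g\|_*^2:\ g\in\mathcal H_n,\ g=1\text{ a.s. on }B\}.$$

For fixed $n$, the norms $\|\cdot\|_*$ and $\|\cdot\|$ are equivalent.

**Lemma 4.2.** For $n\in A$, let $B_n$ be a symmetric event determined by $X_1,\ldots,X_n$, with $\kappa(B_n)\ge\eta>0$. Then $P(\bigcup_{n\in A}B_n)\ge c\,\eta\,q(A)$.

**Proof.** We may assume that $A$ is finite. The $\|\cdot\|_*$-distance from the constant $1$ to the subspace of functions vanishing on $B_n$ is $\kappa(B_n)^{1/2}$. By the Hahn–Banach and Riesz theorems, there is $\xi_n\in\mathcal H_n$, orthogonal to this subspace, such that

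$$E\xi_n=1,\qquad |E\xi_ng|\le\eta^{-1/2}\|g\|_*\quad(g\in\mathcal H_n).$$

Orthogonality to $\xi_n1_{B_n^c}$ shows that $\xi_n=0$ a.s. outside $B_n$. Taking $g=\Pi_j\xi_n$ gives

$$\|\Pi_j\xi_n\|^2\le2^{j/2}/\eta. \tag{4.1}$$

Let $m\le n$, and let $h_k$ and $\tilde h_k$ be the kernels of $\xi_m$ and $\xi_n$. Since $\binom mk/\binom nk\le(m/n)^k$,

$$E\xi_m\xi_n=\sum_{k=0}^m\binom mkEh_k\tilde h_k\le\sum_{k=0}^m(m/n)^{k/2}\|\pi_k\xi_m\|\,\|\pi_k\xi_n\|.$$

Apply the Cauchy–Schwarz inequality within each dyadic block and use (4.1):

$$E\xi_m\xi_n\le\frac1\eta\Big[1+\sum_{j\ge1:\,2^{j-1}\le m}2^{j/2}e^{-2^{j-2}(n-m)/n}\Big]\le\frac C\eta\Big(\frac n{n-m+1}\Big)^{1/2}\le\frac C\eta\,\frac{p_{n-m}}{p_n}.$$

For $m=n$, the second inequality is the bound for a geometric sum. For $m<n$, it follows from $\sum_j2^{j/2}e^{-2^jt}\le Ct^{-1/2}$. Now apply Lemma 4.1(iii). □

**Lemma 4.3.** Let $B$ be a symmetric event determined by $X_1,\ldots,X_n$, and let $\eta>\kappa(B)$. There is $\chi\in\mathcal H_n$ with $0\le\chi\le1$, $\chi=0$ a.s. on $B$, and $E(1-\chi)\le\eta$, which has the following property. For $f\in\mathcal H_{n-1}$ with $|f|\le M$, and $0<\varepsilon\le1$, put

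$$w=\sum_k\frac{\pi_kf}{1+\varepsilon k},\qquad Q=\sum_k\frac{k\|\pi_kf\|^2}{1+\varepsilon k}.$$

Then

$$Q+E[\chi\Gamma(f-w)]\le E[\chi\Gamma(f)]+10M^2\eta/\varepsilon. \tag{4.2}$$

**Proof.** By scaling, take $M=1$.

*Step 1: a pointwise bound.* For a bounded function $\varphi$ of $n$ variables, let

$$D\varphi(x)=\sum_{i=1}^n\int[\varphi(x)-\varphi(x^{i,y})]^2\,dF(y),$$

where $x^{i,y}$ is $x$ with its $i$th coordinate replaced by $y$. For $t>0$, let $P_t\varphi(x)=E\varphi(\zeta)$, where the $\zeta_i$ are independent, and $\zeta_i$ equals $x_i$ with probability $\rho=e^{-t}$ and is otherwise drawn from $F$. We claim that

$$D(P_t\varphi)\le1/t\quad\text{if }|\varphi|\le1. \tag{4.3}$$

This is a product space form of the reverse Poincaré inequality (cf. Bakry, Gentil and Ledoux, 2014).

To prove it, fix $x$ and let $a_i(y)=E\varphi(\zeta^{i,y})$. Then

$$P_t\varphi(x)-P_t\varphi(x^{i,y})=\rho[a_i(x_i)-a_i(y)].$$

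Writing a variance as half the mean squared difference of two independent copies gives

$$\operatorname{Var}a_i(\zeta_i)\ge\rho(1-\rho)\int[a_i(x_i)-a_i(y)]^2dF(y).$$

Since $a_i(\zeta_i)=E[\varphi(\zeta)\mid\zeta_i]$, orthogonality gives $\sum_i\operatorname{Var}a_i(\zeta_i)\le\operatorname{Var}\varphi(\zeta)\le1$. Hence $D(P_t\varphi)\le\rho/(1-\rho)\le1/t$.

Because $P_t\pi_k=e^{-kt}\pi_k$, we may take $w=\int_0^\infty e^{-s}P_{\varepsilon s}f\,ds$. Thus $|w|\le1$ and $\bar w=\int_0^\infty e^{-s}P_{\varepsilon s}\bar f\,ds$. The identity $Lw=(f-w)/\varepsilon$, Minkowski's inequality and (4.3) yield

$$|Lw|\le2/\varepsilon,\qquad D\bar w\le\Big[\int_0^\infty e^{-s}(\varepsilon s)^{-1/2}ds\Big]^2\le4/\varepsilon. \tag{4.4}$$

*Step 2: the cutoff.* Choose $g\in\mathcal H_n$ equal to $1$ a.s. on $B$, with $\alpha=\|g\|_*\le\eta^{1/2}$. Let $g_j=\Pi_jg$ and $\alpha_j=2^{j/4}\|g_j\|$, so that $\sum_j\alpha_j=\alpha$. Omitting terms with $\alpha_j=0$, put

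$$h=\alpha\sum_jg_j^2/\alpha_j,\qquad u=\min(1,h),\qquad\chi=1-u.$$

By the Cauchy–Schwarz inequality $h\ge g^2$, so $\chi=0$ a.s. on $B$. Also $Eu\le Eh=\alpha\sum_j2^{-j/2}\alpha_j\le\eta$.

*Step 3: the contribution of the removed samples.* We have $nE_n(w^{(n)}-\bar w)=Lw$, evaluated at $X_1,\ldots,X_{n-1}$. By symmetry,

$$E[u\Gamma(f,w)]=nE[uf^{(n)}(w^{(n)}-\bar w)]=E\big[f^{(n)}\{(E_nu)Lw-n\operatorname{Cov}_n(u,\bar w)\}\big], \tag{4.5}$$

where $\operatorname{Cov}_n$ is the covariance over $X_n$. By (4.4), the first term on the right contributes at most $2\eta/\varepsilon$ in absolute value.

Let a prime indicate that $X_n$ is replaced by an independent copy. Then

$$|u-u'|\le\alpha\sum_j\alpha_j^{-1}|g_j-g_j'|\,(|g_j|+|g_j'|).$$

The covariance is half the conditional mean of $(u-u')(\bar w-\bar w')$. Therefore

$$\begin{aligned}
nE|\operatorname{Cov}_n(u,\bar w)|&\le\alpha\sum_j\alpha_j^{-1}\,nE\big[|g_j-g_j'|\,|g_j|\,|\bar w-\bar w'|\big]\\
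&\le\alpha\sum_j\alpha_j^{-1}\{nE(g_j-g_j')^2\}^{1/2}\{nE[g_j^2(\bar w-\bar w')^2]\}^{1/2}.
\end{aligned}$$

By symmetry and (4.4),

$$nE(g_j-g_j')^2=2E[g_jLg_j]\le2^{j+1}\|g_j\|^2,\qquad nE[g_j^2(\bar w-\bar w')^2]=E[g_j^2D\bar w]\le4\|g_j\|^2/\varepsilon .$$

Hence $nE|\operatorname{Cov}_n(u,\bar w)|\le(8/\varepsilon)^{1/2}\alpha\sum_j\alpha_j\le3\eta/\varepsilon$, and

$$|E[u\Gamma(f,w)]|\le5\eta/\varepsilon. \tag{4.6}$$

*Step 4: conclusion.* The identity (4.5) with $1$ in place of $u$ gives $E\Gamma(f,w)=E[fLw]=Q$. In the same way, $E\Gamma(w)=E[wLw]\le Q$. By (4.6),

$$E[\chi\Gamma(f-w)]\le E[\chi\Gamma(f)]-2(Q-5\eta/\varepsilon)+Q,$$

which is (4.2). □

**Proof of Theorem 2.1.** If $\operatorname{Var}f_n<\delta$ for some $n\in A$, the probability in (2.2) is one. Otherwise let $B_n=\{\Gamma(f_n)>\operatorname{Var}f_n-\delta\}$. Apply Lemma 4.3 with $\varepsilon=\delta/2$ and any $\eta>\kappa(B_n)$. Since $\operatorname{Var}f_n\le1$,

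$$\operatorname{Var}f_n-\delta/2\le\frac{\operatorname{Var}f_n}{1+\varepsilon}\le Q\le\operatorname{Var}f_n-\delta+20\eta/\delta .$$

Thus $\kappa(B_n)\ge\delta^2/40$ for all $n\in A$, and Lemma 4.2 gives (2.2). □

**Proof of Theorem 2.3.** Choose increasing integers $N_l$ such that

$$P\{V_n>\sigma^2+1/l\text{ for some }n\ge N_l\}\le2^{-l}.$$

For $N_l\le n<N_{l+1}$, put $d_n=1/l$ and $B_n=\{V_n>\sigma^2+d_n\}$. Then $P(\bigcup_{n\ge N}B_n)\to0$. By Lemma 4.2, each set $A^{(l)}=\{n\ge N_1:\kappa(B_n)\ge1/l\}$ is transient.

Remove finitely many elements from each $A^{(l)}$ so that $q(A^{(l)})\le2^{-l}$, and let $A^*$ be the union of the resulting sets. Subadditivity of $q$ and dominated convergence show that $A^*$ is transient. Its complement is infinite, since the full sequence is recurrent. All limits below are taken outside $A^*$, where $\kappa(B_n)\to0$.

Let $\eta_n=\kappa(B_n)+1/n$. Choose $M_n\to\infty$ and $\varepsilon_n\to0$, with $\varepsilon_n\le1$, so slowly that $M_n^2\eta_n/\varepsilon_n\to0$ and that $f=\tau_{M_n}(Y_{n-1})$ satisfies $Ef\to EZ$ and $\operatorname{Var}f\to\sigma^2$. Take $\chi$, $w$ and $Q$ from Lemma 4.3, and let $Q'$ be the part of the sum $Q$ with $k\ge2$. For $k\ge2$ and $\varepsilon\le1$,

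$$\frac k{1+\varepsilon k}-\frac1{1+\varepsilon}=\frac{k-1}{(1+\varepsilon k)(1+\varepsilon)}\ge\frac k{4(1+\varepsilon k)}.$$

Since $\Gamma(f)\le V_n$ and $\chi V_n\le\sigma^2+d_n$, inequality (4.2) gives

$$\frac{\operatorname{Var}f}{1+\varepsilon_n}+\frac{Q'}4+E[\chi\Gamma(f-w)]\le E[\chi V_n]+o(1)\le\sigma^2+o(1).$$

Consequently

$$Q'\to0,\qquad E[\chi\Gamma(f-w)]\to0,\qquad E[\chi V_n]\to\sigma^2.$$

As $\chi\to_p1$ and $\chi V_n\le\sigma^2+d_n$, it follows that $\Gamma(f-w)\to_p0$ and $V_n\to_p\sigma^2$.

Put $\ell_n=\pi_1f=\sum_{i<n}\psi_n(X_i)$. Then

$$\|f-Ef-\ell_n\|^2\le2Q'\to0,\qquad E\Gamma(w-\ell_n)\le\varepsilon_n^2\|\ell_n\|^2+Q'\to0,$$

and $\|\ell_n\|^2\to\sigma^2$. Every leave-one-out value of $Y_{n-1}$ has modulus at most $|Y_{n-1}|+2V_n^{1/2}=O_p(1)$. So with probability tending to one, none of these values is changed by the truncation. This proves (ii).

For (i), we may assume that $\sigma>0$. By (2.4), $\Gamma(\ell_n)\to_p\sigma^2$. The difference

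$$\sum_{i\le n}\psi_n^2(X_i)-\Gamma(\ell_n)=n^{-1}\Big[\sum_{i\le n}\psi_n(X_i)\Big]^2$$

has mean $E\psi_n^2(X_1)\to0$. Hence $\sum_{i\le n}\psi_n^2(X_i)\to_p\sigma^2$, while $nE\psi_n^2(X_1)\to\sigma^2$.

Raikov's theorem (Gnedenko and Kolmogorov, 1954, §28) applies to row-wise independent centered variables whose variances sum to one and tend uniformly to zero. It states that the row sums converge in distribution to $N(0,1)$ if and only if the sums of squares tend to one in probability. Thus $\ell_n\to_dN(0,\sigma^2)$, and (i) follows from (2.4).

For (iii), put $\ell_n^0=(n-1)^{-1/2}\sum_{i<n}\phi(X_i)$. Both $\ell_n$ and $\ell_n^0$ converge in distribution to $Z$ with convergence of second moments, so their squares are uniformly integrable. Since $\ell_n-\ell_n^0\to_p0$, we obtain $E\Gamma(\ell_n-\ell_n^0)=\|\ell_n-\ell_n^0\|^2\to0$. Hence $\ell_n^0$ can replace $\ell_n$ in (2.4). □

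Theorem 3.1 needs two random walk estimates. The second is of the type introduced by Dvoretzky and Erdős (1951). Let $S_n'$ be a walk in $\mathbf R^4$ whose coordinates are independent simple symmetric random walks.

**Lemma 4.4.** Let $N\ge2$ be an integer.

(i) If $A\subset[N,2N)$ and $|a|\le1/2$, then

$$P\{|S_n-an|\le3\text{ for some }n\in A\}\le Ce^{-a^2N/8}q(A).$$

(ii) If $R\ge1$, then $P\{|S_n'|\le R\text{ for some }n\in[N,2N)\}\le CR^2/N$.

**Proof.** (i) Stirling's formula gives, for $|a|\le1/2$,

$$P\{|S_l-al|\le1\}\ge cp_l\quad\text{if }a^2l\le1,\qquad P\{|S_n-an|\le4\}\le Cp_ne^{-a^2n/4}.$$

Split $A$ into at most $1+a^2N$ subsets, in each of which $a^2|n-m|\le1$ for all pairs $m,n$. In one such subset, let $\mu_m$ be the probability that $m$ is the first element with $|S_m-am|\le3$. For $n$ in this subset, the Markov property gives

$$c\sum_{m\le n}\mu_mp_{n-m}\le P\{|S_n-an|\le4\}\le Cp_ne^{-a^2N/4}.$$

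Thus $I(\mu)\le Ce^{-a^2N/4}|\mu|$, and Lemma 4.1(i) gives $|\mu|\le Ce^{-a^2N/4}q(A)$. Summing over the subsets proves (i).

(ii) We may assume that $R^2\le N$. For $0\le l\le R^2$, Chebyshev's inequality gives $P\{|S_l'|\le4R\}\ge3/4$. Apply the Markov property at the first $n\ge N$ with $|S_n'|\le R$. It shows that the expected number of $n\in[N,3N]$ with $|S_n'|\le5R$ is at least $3R^2/4$ times the probability in (ii). This expected number is at most $CN(R/N^{1/2})^4$, which proves the bound. □

**Proof of Theorem 3.1.** By Proposition 2.1, $\sum_kq(A_k)<\infty$. Hence the numbers

$$\gamma_j=\sum_kq(A_k)2^{-|j-k/2|},\qquad j\ge1,$$

are summable. Choose $b_j\to\infty$ with $1\le b_j\le j$ and $\sum_jb_j\gamma_j<\infty$. Put $\delta_j=2^{-j}/b_j$ and $\Lambda_j=\delta_j(\mathbf Z+\frac12)$.

Define $h_j$ by convolving the function that rounds to the nearest multiple of $\delta_j$ with a smooth symmetric probability density supported in $[-8^{-j},8^{-j}]$. Then $h_j$ is smooth and $|h_j(u)-u|\le\delta_j$. Also $h_j'(u)=0$ unless $u$ is within $8^{-j}$ of $\Lambda_j$.

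Take a smooth $\beta\ge0$ on $\mathbf R^4$, supported in $\{1/2\le|y|\le2\}$, with $\sum_{j\in\mathbf Z}\beta(2^jy)=1$ for $y\ne0$. Define

$$g(u,y)=u+\sum_{j\ge1}\beta(2^jy)[h_j(u)-u].$$

*Differentiability.* The sum is locally finite on $\{y\ne0\}$, so $g$ is smooth there. Only indices with $|y|/2\le2^{-j}\le2|y|$ contribute. Hence, uniformly in $u$ as $y\to0$ with $y\neq0$,

$$|g(u,y)-u|=o(|y|),\qquad|\nabla_yg(u,y)|\to0. \tag{4.7}$$

Since $g(u,0)=u$, the first relation shows that $g$ is differentiable at each point $(u,0)$, with gradient $(1,0)$. The map $(U,W)$ is linear and Lipschitz in the sup norm, so the chain rule proves (i). Note also that

$$\frac{\partial g}{\partial u}(u,y)=\sum_{j\ge1}\beta(2^jy)h_j'(u)\qquad\text{for }0<|y|<1/2. \tag{4.8}$$

*Reduction to a hitting event.* The processes $S_n=nU(F_n)$ and $S_n'=nW(F_n)$ are independent walks of the kinds in Lemma 4.4. Let $K_n$ be the cube with center $(S_n,S_n')/n$ and half-side $2/n$. It contains all the points $(U(F_{ni}),W(F_{ni}))$, so the mean value theorem gives

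$$s_J^2\le20\sup_{K_n}|\nabla g|^2. \tag{4.9}$$

By the law of the iterated logarithm and the bound $P\{|S_n'|\le8\}\le Cn^{-2}$, almost surely for all large $n$,

$$|S_n|\le n/4,\qquad 8\le|S_n'|\le n^{2/3}/3. \tag{4.10}$$

Under (4.10), every $(u,y)\in K_n$ satisfies

$$0<|S_n'|/(2n)\le|y|\le n^{-1/3}/2.$$

In view of (4.7) and (4.9), it remains to control the event that $\partial g/\partial u$ is nonzero somewhere on $K_n$.

Suppose that this event and (4.10) occur, with $n\ge12$ and $N=2^k\le n<2N$. By (4.8), there are $j\ge1$ and $(u,y)\in K_n$ with $\beta(2^jy)\ne0$ and $h_j'(u)\ne0$. The first condition gives

$$8^{-j}\le1/n,\qquad 8\le|S_n'|\le2^{2-j}n\le2^{3-j}N,$$

and in particular $j\le k$. The second condition then gives a point $a\in\Lambda_j$ with $|S_n-an|\le3$ and $|a|\le1/2$.

For $A'\subset[N,2N)$, let $H(A')$ be the event that, for some $1\le j\le k$, both of the following hold:

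(a) $|S_n-an|\le3$ for some $n\in A'$ and some $a\in\Lambda_j$ with $|a|\le1/2$;

(b) $|S_m'|\le2^{3-j}N$ for some $m\in[N,2N)$.

We have shown that, outside $H(A')$, the derivative $\partial g/\partial u$ vanishes on $K_n$ for every $n\in A'$ with $n\ge12$ that satisfies (4.10).

*Probability of the hitting event.* The points of $\Lambda_j$ are nonzero multiples of $\delta_j/2$. Comparison with an integral gives

$$\sum_{a\in\Lambda_j}e^{-a^2N/8}\le\frac C{\delta_jN^{1/2}}=Cb_j2^{j-k/2}.$$

For fixed $j$, the events (a) and (b) are independent. By Lemma 4.4,

$$P(H(A'))\le Cq(A')\sum_{j\le k}b_j2^{j-k/2}\min(1,2^{k-2j})=Cq(A')\sum_{j\le k}b_j2^{-|j-k/2|}. \tag{4.11}$$

Taking $A'=A_k$ gives $\sum_kP(H(A_k))\le C\sum_jb_j\gamma_j<\infty$, and the Borel–Cantelli lemma proves (ii). Taking $A'=\{n\}$ and using $b_j\le j$ gives $P(H(\{n\}))\le Cn^{-1/2}\log n\to0$, which proves (iii). □
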